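# Lower Bounds for All Unbounded Datalog Queries over Generalized Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query-subquery nets of Nguyen and Cao evaluate queries over facts that may contain variables and function symbols, using a bound $l$ on term-depth. We prove lower bounds in this setting for every *unbounded* Datalog query, that is, every function-free query that is not equivalent to a nonrecursive one. On data of size $n$ with one function symbol of arity $a\ge2$, query-subquery nets need time $n^{\Omega(a^l)}$ for each such query, under every control strategy. Assuming the Exponential Time Hypothesis, so does every algorithm, and this order of the exponent is tight. When arities are unrestricted, we determine the exact time exponent of every Datalog query, assuming the Strong Exponential Time Hypothesis. It is finite only for bounded queries, already when $l=1$. Without a term-depth bound, every unbounded monadic or chain query is undecidable. This last statement does not extend to all queries: we construct an unbounded query with at most binary predicates that is decidable.

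## 1 Introduction

A Horn knowledge base [13, 15] consists of a positive logic program and stored *generalized relations*, whose tuples may contain variables and function symbols. One stored tuple can thus stand for infinitely many ordinary facts.

Nguyen and Cao [15] gave a goal-directed, set-oriented evaluation method for such knowledge bases, called QSQN. It discards terms deeper than a bound $l$, which may be raised iteratively. Their Theorem 5.1 gives polynomial running time for a fixed query and a fixed $l$. This work examines three ways in which one might hope to strengthen that result:

- letting the data use function symbols of any arity
- making the degree of the polynomial grow slowly with $l$
- evaluating queries exactly, with no term-depth bound.

The first point is not discussed in [15], but the theorem does need a bound on arities.

**Example 1.1.** Consider the reachability query
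$$p(c)\leftarrow\qquad\qquad p(y)\leftarrow p(x),r(x,y)\qquad\qquad q\leftarrow p(c').$$
Let $f$ be $k$-ary. Store the atoms $r(c,f(0,\dots,0))$ and $r(f(1,\dots,1),c')$ and, for $0\le i<k$, the atom
$$r\big(f(\underbrace{1,\dots,1}_{i},0,x_{i+2},\dots,x_k),\ f(\underbrace{0,\dots,0}_{i},1,x_{i+2},\dots,x_k)\big).$$
These atoms have total size $O(k^2)$ and term-depth 1, and they form a binary counter. QSQN with $l=1$ produces at least $2^k$ answers for $p$ before it derives $q$. ◁

That *some* queries are hard is classical. Clauses with one body atom can simulate Turing machines [18], so reachability over generalized relations is undecidable. Graph problems typically become exponentially harder on succinct inputs [16], and many classes of logic programs are known to contain complete problems [6]. Gottlob and Pichler [9] studied the evaluation of clauses over finite sets of non-ground atoms, with the clause as part of the input. None of these results excludes a class of well-behaved recursive queries for which the three improvements are possible.

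Hardness of *all* unbounded queries in a class is known in other settings. Amarilli and Ceylan [3] proved it for homomorphism-closed queries on probabilistic graphs, using models that stop satisfying the query when an edge is split. Larose and Tesson [11] proved LOGSPACE-hardness of finite-template constraint satisfaction problems that are not first-order definable. Lutz and Sabellek [12] obtained NL-hardness of non-first-order ontology-mediated queries in $\mathcal{EL}$ by pumping. We borrow the general ideas of splitting and pumping. We know of no earlier classification for generalized relations.

In this paper the program is function-free, so function symbols occur only in the data. We prove the following:

- For every unbounded query and every control strategy, QSQN needs time $\Omega(n^{(a^l-1)/2})$ on data with one $a$-ary function symbol, where $a^l\ge3$. This is unconditional.
- Under the Exponential Time Hypothesis (ETH), the best exponent achievable by any algorithm is $\Theta(a^l)$ for every unbounded query.
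- For unrestricted arities and $l=1$, under the Strong Exponential Time Hypothesis (SETH), the best exponent for a query $Q$ is exactly $\max(\kappa(Q),1)$. Here $\kappa(Q)$ is the number of atoms in the largest connected join that $Q$ requires. It is infinite exactly for unbounded queries.
- Every unbounded monadic or chain query is undecidable without a term-depth bound. It is PSPACE-hard for $l=1$ and unrestricted arities.
- Some unbounded query with at most binary predicates is decidable without a term-depth bound.

Section 2 fixes the definitions. Section 3 develops a construction that works for all queries, and Section 4 derives the first three results from it. Sections 5 and 6 prove the last two results. Section 7 concludes.

## 2 Preliminaries

### 2.1 Queries, Instances and Supports

A *(Datalog) query* is a pair $Q=(P,q)$, where $P$ is a function-free positive logic program and $q$ is a nullary intensional predicate. The program may contain constants and need not be range-restricted. A query $q'(\bar x)$ with variables is brought into this form by adding $q\leftarrow q'(\bar x),\mathit{sel}(\bar x)$ for a new extensional predicate $\mathit{sel}$.

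A query is *monadic* if its intensional predicates have arity at most 1. A *chain query* asks for a directed path between two distinct constants whose sequence of predicates belongs to a fixed context-free language.

An *instance* $I$ is a finite set of extensional atoms, possibly with variables and function symbols, each read as universally closed. Its size $n$ is the number of symbol occurrences. Time is measured on a RAM. The *term-depth* of an expression is the nesting depth of its function symbols.

Let $\mathrm{gr}(I)$ be the set of ground instances of atoms of $I$, built from the symbols of $P$ and $I$ and one extra constant $\ast$. Let $\mathrm{gr}_l(I)$ consist of those of term-depth at most $l$.

A *database* is a possibly infinite set of ground extensional atoms, called *facts*. Their arguments, called *elements*, are regarded as distinct indivisible objects. An element is *ordinary* if it is not a constant of $P$. We write $D\to D'$ if there is a homomorphism from $D$ to $D'$ that fixes the constants of $P$. A database $D$ is a *support* if $P\cup D\models q$.

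Since $P$ is function-free, the following standard facts hold:

- if $D$ is a support and $D\to D'$, then $D'$ is a support
- every support contains a finite support
- $P\cup I\models q$ iff $\mathrm{gr}(I)$ is a support.

The query is *bounded* if its inclusion-minimal supports have bounded size. Equivalently, it can be expressed by a nonrecursive program. Otherwise it is *unbounded*.

### 2.2 Evaluation under a Term-Depth Bound

An instance $I$ is *$l$-settled* if $\mathrm{gr}_l(I)$ is a support or $\mathrm{gr}(I)$ is not. An *$l$-evaluator* for $Q$ is an algorithm that decides $P\cup I\models q$ on all $l$-settled instances. Nothing is required on other instances, which only strengthens the lower bounds.

We recall what we need about QSQN [15, Algorithm 1]. It works with three kinds of *items*: calls (input tuples), answers and subqueries. A subquery $(\bar t,\delta)$ at the $j$-th body atom of a clause for $p$ with body $B_1,\dots,B_h$ can be read as the clause $p(\bar t)\leftarrow(B_j,\dots,B_h)\delta$. A subquery with an empty body becomes an answer. Starting from the call $q$, the method uses three operations:

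- it unifies a call with the head of a program clause, obtaining a subquery
- it turns the first body atom of a subquery, if intensional, into a call
- it resolves that atom with a fresh variant of an answer or of an atom of $I$.

The control strategy repeatedly selects an edge of the net. *All* items pending on that edge are processed, and the resulting set is transferred onwards. An item is dropped only if it exceeds the term-depth bound or is subsumed by another item. The run ends when nothing is pending.

**Lemma 2.1.** *QSQN with bound $l$ is an $l$-evaluator for every Datalog query.*

*Proof.* Soundness is [15, Theorem 4.2]. Suppose $\mathrm{gr}_l(I)$ is a support, and take a ground proof tree of $q$ from it. Replacing deeper elements by $\ast$, we may assume that the whole tree has term-depth at most $l$.

We show by induction on height that if an intensional atom of the tree is an instance of a call, then at termination it is an instance of an answer. Follow the ground clause used at that atom from left to right. The call yields a subquery that generalizes this clause. Each body atom is an instance of an atom of $I$ or, by induction, of an answer. Hence the next subquery generalizes the rest of the clause.

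Generalizing does not increase term-depth, so none of these items exceeds the bound. Replacing one of them by a more general item does no harm. ◁

The completeness theorem in [15, Section 4] promises more. It covers every leftmost SLD-refutation whose goals and computed answer have term-depth at most $l$. That statement fails for $l=0$ and the clauses $q\leftarrow p(x)$ and $p(f(c))\leftarrow$, because the only answer for $p$ is dropped. We do not use it.

**Lemma 2.2.** *For every query there is a constant $\gamma$ such that, for all $a\ge2$ and $l$, the query has an $l$-evaluator running in time $O(n^{\gamma a^l})$ on instances whose function symbols have arity at most $a$.*

*Proof.* A term of depth at most $l$ has fewer than $2a^l$ symbol occurrences, so there are $O(n^{2a^l})$ such ground terms. Compute $\mathrm{gr}_l(I)$ and evaluate $P$ on it bottom-up. ◁

### 2.3 Complexity Assumptions

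In the problem *$m$-OV* we are given sets $V_1,\dots,V_m\subseteq\{0,1\}^d$ of $N$ vectors each. We ask for $v_1\in V_1,\dots,v_m\in V_m$ such that no coordinate is 1 in all of them. We use three known facts:

- Under ETH there is $\eta>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\eta\nu})$ [10].
- Under SETH, for all $m\ge2$ and $\varepsilon>0$, $m$-OV cannot be solved in time $N^{m-\varepsilon}d^{O(1)}$ [19, 20].
- Unless $\mathrm{FPT}=\mathrm{W}[2]$, the existence of a dominating set of size at most $m$ cannot be decided in time $F(m)\,\nu^{O(1)}$ for any computable $F$ [7].

## 3 Critical Supports

Link two facts if they share an ordinary element. The *components* of a database are the connected classes of facts under this relation. We write $D\oplus D'$ for the union of $D$ and $D'$ after their ordinary elements have been renamed apart.

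Let $\kappa(Q)$ be the least $m$ such that, for every finite support $D$, there is a finite support $D'\to D$ whose components have at most $m$ facts each. If there is no such $m$, let $\kappa(Q)=\infty$. For example, the query asking for a directed walk of length $m$ has $\kappa(Q)=m$.

**Lemma 3.1.** *If $\kappa(Q)=m<\infty$, then there are finite databases $D_1,\dots,D_s$, with at most $m$ facts per component, such that $D$ is a support iff $D_i\to D$ for some $i$. Moreover, $\kappa(Q)$ is finite iff $Q$ is bounded.*

*Proof.* Up to renaming ordinary elements, there are finitely many components with at most $m$ facts. Deleting a repeated component from a support leaves a support. So we can take as the $D_i$ the supports built from such components without repetition.

Every minimal support is then the image of some $D_i$, so $Q$ is bounded. Conversely, $\kappa(Q)$ is at most the largest size of a minimal support. ◁

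For a finite database $K$, let
$$\partial K=\bigoplus_{\varphi\in K}(K\setminus\{\varphi\}).$$
A pair $(R,K)$ of finite databases is *critical* if $K$ is a single component, $R\oplus K$ is a support, and $R\oplus\partial K$ is not. Thus even all the damaged copies of $K$ together cannot replace one intact copy.

**Lemma 3.2.** *If $2\le m\le\kappa(Q)$, then there is a critical pair $(R,K)$ with $|K|\ge m$. One can be computed from $m$.*

*Proof.* There is a finite support $D$ such that every finite support $D'\to D$ has a component with at least $m$ facts. Among these $D'$, minimize first the size of a largest component and then the number of components of that size. Let $K$ be a largest component of the chosen $D'$, and let $R=D'\setminus K$.

We have $R\oplus\partial K\to D'\to D$, and all components of $\partial K$ are smaller than $K$. By the choice of $D'$, the database $R\oplus\partial K$ is not a support.

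Criticality is decidable, so a pair can be found by enumeration. ◁

We now attach a tuple of terms to the elements of $K$. A function-free program cannot take this tuple apart, but its joins unify the tuples of linked facts. The tuple plays a role similar to that of a valuation of a conditional table [1].

A *frame* $g[y_0,\dots,y_k]$ is a compound term without unary symbols whose leaves are the distinct variables $y_0,\dots,y_k$. With one $a$-ary symbol there is a frame of depth $l$ with $a^l$ leaves. In a term $g[e,\bar t\,]$ we call $\bar t$ the *tag*.

Fix a frame $g$ of depth $l$ and a critical pair $(R,K)$, where $K=\{\varphi_1,\dots,\varphi_{|K|}\}$ and $|K|\ge m\ge2$. We use the elements of $R$ and $K$ as constants. Let $\varphi_i[\bar t\,]$ be obtained from $\varphi_i$ by replacing each ordinary element $e$ with $g[e,\bar t\,]$. Each $\varphi_i$ has such an element, since it is linked to another fact.

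Let $T_1,\dots,T_m$ be finite sets of $k$-tuples of constants and variables. For $i>m$, let $T_i$ consist of one tuple of distinct variables. Define
$$I=R\cup\{\varphi_i[\bar t\,]\mid 1\le i\le|K|,\ \bar t\in T_i\}.\tag{1}$$
Call a tag *complete* if, for every $i$, it is an instance of a member of $T_i$.

**Lemma 3.3.** *The facts of $\mathrm{gr}(I)$ that have no complete tag do not form a support. If a complete tag exists, then $\mathrm{gr}_l(I)$ is a support. Hence $I$ is $l$-settled, and $P\cup I\models q$ iff a complete tag exists.*

*Proof.* For a ground tag $\bar s$, the fact $\varphi_i[\bar s]$ belongs to $\mathrm{gr}(I)$ iff $\bar s$ is an instance of a member of $T_i$. So the facts with tag $\bar s$ form a copy of a subset of $K$. This subset is all of $K$ iff $\bar s$ is complete.

Copies with different tags share no ordinary element with each other or with $R$. Therefore $R$ together with all incomplete copies maps homomorphically to $R\oplus\partial K$, and is not a support.

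A complete tag remains complete when all its non-constant entries are replaced by $\ast$. So if one exists, then $\mathrm{gr}_l(I)$ contains a copy of $R\oplus K$. ◁

## 4 Data Complexity

### 4.1 Query-Subquery Nets

The first bound needs no complexity assumption. Its proof ends with an orbit count of the kind used for choiceless computation [4].

**Theorem 4.1 (Lower Bound for QSQN).** *Let $Q$ be an unbounded Datalog query, and fix $a\ge2$ and $l$ with $a^l\ge3$. There are arbitrarily large instances, with a single $a$-ary function symbol, on which QSQN with bound $l$ derives $q$, but under every control strategy first transfers a set of $\Omega(n^{(a^l-1)/2})$ items.*

*Proof.* Let $k=m=a^l-1$ and use the $a$-ary frame of depth $l$. Take $k$ disjoint groups of $N$ new constants. Let $T_i$ consist of the $N$ tuples that have a constant of group $i$ at position $i$ and distinct variables elsewhere. The instance (1) has size $\Theta(N)$. A tag is complete iff its $i$-th entry is in group $i$ for every $i$. By Lemmas 3.3 and 2.1, every run derives $q$.

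All items have the following shape:

- each argument is a constant, a variable or a term $g[e,\bar t\,]$ with $e$ a constant
- the $i$-th entry of a tag is a variable or a constant of group $i$
- a variable of a tag occurs in the item only as that entry of that same tag, which may itself occur several times.

Program clauses and atoms of $I$ have this shape. Unification preserves it, as one sees by solving the equations between arguments one at a time. A nontrivial solvable equation either binds a variable that lies outside all tags, or merges two tags and leaves the others unchanged.

We claim that in some resolution step the unified atom has a complete tag. Suppose not. Let $D$ be the set of facts of $\mathrm{gr}(I)$ without a complete tag. We prove by induction along the run:

> Every ground instance of a subquery or an answer that has no argument with a complete tag follows from $P\cup D$.

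This property holds for instances of program clauses. It also holds for atoms of $I$, by the definition of $D$.

Consider a resolution step. After unification its premises are $H\leftarrow B,\Gamma$ and $B$, and its conclusion is $H\leftarrow\Gamma$. Take a ground instance of the conclusion without complete tags, and instantiate the remaining variables of $B$ by $\ast$. Each tag of $B$ either occurs in the conclusion or shares no variable with it. In the second case the tag contains a variable, because it is incomplete, and that variable becomes $\ast$. Thus the ground premises have no complete tag. They follow from $P\cup D$, and so does the conclusion.

Applied to the answer $q$, this contradicts Lemma 3.3. The claim is proved.

In the step given by the claim, the two atoms being unified together contain constants of all $k$ groups. An atom of $I$ contains at most one such constant. Hence some subquery or answer contains constants of at least $k/2$ groups. It belongs to a set $X$ that was transferred earlier.

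Fix the sequence of edges selected in the run. Each step processes all pending items and keeps the most general results. So, up to variants, each transferred set is determined by $I$ and this sequence, and renaming constants that do not occur in $P$ renames the set accordingly. Permuting constants within the groups leaves $I$ unchanged, and therefore leaves $X$ unchanged. It follows that $|X|\ge N^{k/2}$. ◁

Taking $l=1$ and letting $a$ grow shows that, without a bound on arities, the running time of QSQN is superpolynomial for *every* unbounded Datalog query.

### 4.2 Arbitrary Algorithms

The next theorem matches Lemma 2.2 up to a constant factor in the exponent.

**Theorem 4.2 (Bounded Arity).** *Assume ETH. There are absolute constants $\delta>0$ and $l_0$ such that, for all $a\ge2$ and $l\ge l_0$, no unbounded Datalog query has an $l$-evaluator running in time $O(n^{\delta a^l})$. This holds already for instances with a single function symbol, of arity $a$.*

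*Proof.* Let $k=a^l-1$ and $m=\binom k2$, and use the $a$-ary frame of depth $l$. We follow the standard reduction from coloring to cliques.

Split the $\nu$ vertices of a graph into $k$ blocks of size at most $\lceil\nu/k\rceil$. Introduce a constant for each 3-coloring of each block. For $i<j$, form a set $T_{ij}$ with one tuple for each proper coloring of the union of blocks $i$ and $j$. The tuple has the two corresponding constants at positions $i$ and $j$, and distinct variables elsewhere.

A complete tag for these $m$ sets exists iff the graph is 3-colorable. The instance (1) has size $n=O(3^{2\nu/k})$ and is built in time $n\,\nu^{O(1)}$, which is $O(2^{\eta\nu})$ if $l_0$ is large enough. By Lemma 3.3 and $a^l\le2k$, the evaluator decides colorability in time $O(3^{4\delta\nu})$. For $\delta=\eta/7$ this contradicts ETH. ◁

**Theorem 4.3 (Exact Exponent).** *Let $Q$ be a Datalog query, and let instances use function symbols of any arity.*

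1. *If $\kappa(Q)<\infty$, then $P\cup I\models q$ is decidable on all instances in time $O(n^{\max(\kappa(Q),1)})$.*
2. *Assume SETH. If $m$ is an integer with $2\le m\le\kappa(Q)$ and $\varepsilon>0$, then no 1-evaluator for $Q$ runs in time $O(n^{m-\varepsilon})$.*

*Proof.* For the first assertion, by Lemma 3.1 it suffices to test whether a fixed component with $j\le\kappa(Q)$ facts maps to $\mathrm{gr}(I)$. Read its ordinary elements as variables. For each choice of $j$ atoms of $I$, renamed apart, test whether they unify simultaneously with the $j$ facts. Unification takes linear time [17], and the sizes of all the choices add up to $O(n^j)$.

For the second assertion, take an input $V_1,\dots,V_m$ of $m$-OV. Tags have positions $(j,i)$ for $1\le j\le d$ and $0\le i\le m$, and the frame consists of a single function symbol.

For $v\in V_i$, put into $T_i$ the following tuple. Start with 0 at all positions $(j,0)$, with 1 at all positions $(j,m)$, and with distinct variables elsewhere. Then, for each coordinate $j$ in which $v$ is 1, unify the entries at $(j,i-1)$ and $(j,i)$. This is possible because $m\ge2$.

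Consider the tuples for $v_1\in V_1,\dots,v_m\in V_m$. If all these vectors are 1 in some coordinate, then a common instance would force $0=1$. Otherwise, choose for each $j$ an index $i_j$ such that $v_{i_j}$ is 0 in coordinate $j$. Putting 0 at $(j,i)$ for $i<i_j$, and 1 for $i\ge i_j$, gives a common instance.

So a complete tag exists iff the input has a solution. The instance (1) has size $O(Nd)$. By Lemma 3.3, the evaluator would solve $m$-OV in time $N^{m-\varepsilon}d^{O(1)}$, where we may assume $\varepsilon\le1$. ◁

In particular, acyclicity does not help. A walk of fixed length $m$ can be detected in linear time in an ordinary database, but over generalized relations its exponent is $m$ under SETH.

**Corollary 4.4.** *Assume $\mathrm{FPT}\ne\mathrm{W}[2]$ and let arities be unrestricted. A Datalog query has a polynomial-time 1-evaluator iff it is bounded.*

*Proof.* Bounded queries are covered by Theorem 4.3. Let $Q$ be unbounded, and let a graph and $m\ge2$ be given. Let each $V_i$ contain, for every vertex, the characteristic vector of the vertices it does not dominate. By Lemma 3.2, the reduction above takes time $F(m)\,\nu^{O(1)}$ for a computable $F$. A polynomial-time 1-evaluator would therefore put the dominating set problem in FPT. ◁

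## 5 Monadic and Chain Queries

A critical pair has a fixed size. To simulate computations of arbitrary length, we need an infinite family of supports with a periodic structure.

A *piece* of width $w$ is a finite database with a tuple of $w$ distinct ordinary elements, called *ports*. Ports need not occur in facts. A *segment* is a finite database with a left tuple $(x_1,\dots,x_w)$ and a right tuple $(y_1,\dots,y_w)$ of ports, where $x_i=y_j$ is allowed only for $i=j$.

Juxtaposition denotes gluing: rename ordinary elements apart and identify the adjacent tuples of ports. A piece glued to a segment is a piece, and two pieces glued together form a database. For a segment $B$, let $B^\circ$ be the segment with the same ports and no facts.

A *pump* for $Q$ consists of pieces $A$, $C$ and a segment $B$ such that, for all $i,j\ge0$,
$$AB^iC\ \text{ is a support, and }\ AB^iB^\circ B^jC\ \text{ is not.}\tag{2}$$

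**Lemma 5.1.** *Every unbounded monadic query and every unbounded chain query has a pump.*

*Proof.* Let $Q$ be monadic, and let $w\ge1$ bound the number of variables in a clause of $P$. For pieces of width $w$, write $X\equiv Y$ if, for every piece $Z$, $XZ$ is a support exactly when $YZ$ is.

Being a support is expressible in monadic second-order logic. For each quantifier rank there are finitely many monadic second-order types, and the type of $XZ$ is determined by those of $X$ and $Z$ [5]. Here the constants of $P$ count as additional ports. Hence $\equiv$ has finitely many classes. Since gluing is associative, attaching a segment preserves $\equiv$.

We first find large minimal supports that are tree-like (cf. [2]). Take a large minimal support $M$ and a proof tree of $q$ from $M$, whose nodes are ground clauses. For each ordinary element $e$, give each maximal connected set of nodes containing $e$ its own copy of $e$. The result is again a proof tree. Its extensional facts contain a minimal support $K$ with $K\to M$. The image of $K$ is a support, so it equals $M$, and thus $|K|\ge|M|$.

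The sets of ordinary elements at the nodes form a tree decomposition of $K$ with bags of size at most $w$. By duplicating bags, make the tree binary and assign each fact to its own node, whose bag contains the ordinary elements of that fact.

Descend from the root, always entering a child whose subtree has the most facts. One step takes the number of facts in the current subtree from $z$ to at least $(z-1)/2$. So this number takes at least $\log_2(|K|+1)$ different values along the path.

Write the bags on the path as $w$-tuples, so that an element keeps its position as long as it remains in the bag. Fill vacant positions with new elements. For a node $u$ on the path, let $C_u$ consist of the facts in its subtree and let $A_u=K\setminus C_u$. Both are pieces, with the tuple of $u$ as ports.

If $M$ is large enough, then there is a node $u$ above a node $v$ on the path with
$$A_u\equiv A_v,\qquad C_u\equiv C_v,\qquad C_u\setminus C_v\ne\emptyset.$$
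Let $A=A_u$ and $C=C_v$. Let $B$ be the segment $C_u\setminus C_v$, with the tuples of $u$ and $v$ as its ports. The bags containing any given element are connected, so
$$AB\cong A_v,\qquad BC\cong C_u,\qquad ABC\cong K,\qquad AB^\circ C\cong K\setminus B.$$
Hence $AB^i\equiv A$ and $B^jC\equiv C$ for all $i,j$. As $K$ is a support and $K\setminus B$ is not, (2) follows.

Now let $Q$ be an unbounded chain query. Its language is infinite, so it contains words $z_1z_2^iz_3z_4^iz_5$ for all $i$, with $z_2z_4$ nonempty. Take the simple path for $i=3$ between the two constants. If $z_2$ and $z_4$ are both nonempty, let $B$ consist of their middle copies, $C$ of the part between these, and $A$ of the rest. If only one is nonempty, let $B$ be its middle copy, and let $A$ and $C$ be the parts before and after it. Repeating $B$ keeps the word in the language, while $B^\circ$ disconnects the two constants. ◁

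A *rewrite system* $S$ on $k$-tuples consists of:

- a start tuple $\bar s$ of constants
- finitely many transitions $\bar t\Rightarrow\bar t'$ between tuples of terms, where every variable of $\bar t'$ occurs in $\bar t$
- finitely many final tuples of terms.

Its graph has the ground tuples as vertices and the ground instances of transitions as edges. Instances of final tuples are *final vertices*. The system *halts* if $\bar s$ reaches a final vertex. It is *orderly* if, over any signature containing its symbols:

- every vertex has at most one outgoing edge, and final vertices have none
- some function $\lambda$ from vertices to $\mathbb N$ satisfies $\lambda(\bar s)=0$ and increases by exactly 1 along every edge.

These conditions concern all vertices, including unreachable and malformed ones, because all of them will contribute facts.

**Lemma 5.2.** *Let $Q$ have a pump. From an orderly system $S$ on $k$-tuples and a frame $g[y_0,\dots,y_k]$ of depth $l$, one can compute in linear time an instance $I$ such that $P\cup I\models q$ iff $S$ halts. Its function symbols are those of $S$ and $g$. If all vertices reachable from $\bar s$ are tuples of constants, then $I$ is $l$-settled.*

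*Proof.* Call the ordinary elements of $A$, $B$, $C$ other than ports *inner*, and regard them as pairwise distinct constants. Take new constants $b_1,\dots,b_w$. Define a $w$-tuple $\pi(\bar t\,)$ by
$$\pi_i(\bar t\,)=\begin{cases}b_i&\text{if the $i$-th left and right ports of $B$ coincide,}\\ g[b_i,\bar t\,]&\text{otherwise.}\end{cases}$$
The instance $I$ consists of:

- $A$, with ports $\pi(\bar s)$
- for each transition $\bar t\Rightarrow\bar t'$, a copy of $B$ with ports $\pi(\bar t\,)$ and $\pi(\bar t')$ and with each inner element $e$ replaced by $g[e,\bar t\,]$
- for each final tuple $\bar t$, a copy of $C$ with ports $\pi(\bar t\,)$ and with each inner element $e$ replaced by $g[e,\bar t\,]$.

Then $\mathrm{gr}(I)$ consists of $A$ at the start vertex, a copy of $B$ on every edge, and a copy of $C$ at every final vertex. If $S$ halts after $h$ steps, then the copies along the run form $AB^hC$, which is a support. They lie in $\mathrm{gr}_l(I)$ if the run consists of tuples of constants.

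Suppose $S$ does not halt. Let $W$ be the set of vertices that reach a final vertex, and for $v\in W$ let $d(v)$ be the number of steps needed. Then $\bar s\notin W$. Since $S$ is orderly, no edge enters or leaves $W$, and $d$ decreases by 1 along the edges inside $W$.

Take a finite $D\subseteq\mathrm{gr}(I)$. It is covered by finitely many of the copies. Choose $h$ larger than all values of $\lambda$ and $d$ at the vertices involved in these copies. Number the glued tuples of $AB^hB^\circ B^hC$ from left to right as $0,\dots,2h+1$. Give a vertex $v$ the position $\lambda(v)$ if $v\notin W$, and $2h+1-d(v)$ if $v\in W$.

The start vertex has position 0, and final vertices have position $2h+1$. Each edge involved joins consecutive positions, and none joins $h$ to $h+1$.

Map $\pi(v)$ to the tuple at the position of $v$. This is well defined on the constants $b_i$, because a port shared by both sides of $B$ is common to all the glued tuples. Map the inner elements of each copy to their counterparts at the corresponding position. This gives $D\to AB^hB^\circ B^hC$. By (2), no finite subset of $\mathrm{gr}(I)$ is a support, so $P\cup I\not\models q$. ◁

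**Theorem 5.3 (Monadic and Chain Queries).** *Let $Q$ be an unbounded Datalog query that is monadic or a chain query.*

1. *It is undecidable whether $P\cup I\models q$, even for instances with a single, binary function symbol.*
2. *With unrestricted arities, this problem is PSPACE-hard on 1-settled instances.*
3. *Assume SETH, and let $a^l\ge4$ and $\varepsilon>0$. No $l$-evaluator for $Q$ runs in time $O(n^{a^l-2-\varepsilon})$ on instances with a single $a$-ary function symbol.*

*Proof.* By Lemmas 5.1 and 5.2, it suffices to give suitable orderly systems.

*Assertion 1.* Take a deterministic two-counter machine started with empty counters. Its halting is undecidable [14]. Write $x^+$ for $f(0,x)$. A tuple holds the state, the two counters and a clock. An increment of the first counter becomes
$$(j,x,y,z)\Rightarrow(j',x^+,y,z^+),$$
and a test with decrement becomes
$$(j,0,y,z)\Rightarrow(j',0,y,z^+),\qquad(j,x^+,y,z)\Rightarrow(j'',x,y,z^+).$$
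The second counter is treated symmetrically. The start tuple is $(\mathit{start},0,0,0)$ and the final tuple is $(\mathit{halt},x,y,z)$. Let $\lambda$ be the term-depth of the clock, and build the frame from $f$.

*Assertion 2.* Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. For a given input, choose a polynomially bounded $r$ such that the machine stays within $r$ cells and halts in fewer than $2^r$ steps. A tuple has one constant for the state and head position, $r$ entries for the tape, and $r$ clock bits.

There is one transition for each move of the machine at each head position and each $0\le i<r$. It performs the move and changes the lowest $i+1$ clock bits from $1,\dots,1,0$ to $0,\dots,0,1$. All other entries are copied by variables. The start tuple is the initial configuration with clock zero. The final tuples have an accepting state and variables elsewhere.

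Let $\lambda$ be the value of the clock, reading every entry other than 1 as 0. The frame is a single symbol of arity $2r+2$.

*Assertion 3.* Let $m=a^l-2$, and take an input of $m$-OV with the vectors of each set numbered $0,\dots,N-1$. A tuple consists of a control constant $(\tau,\alpha,\beta)$ and vector numbers $x_1,\dots,x_m$. Here $0\le\tau\le dm$ and $\alpha,\beta$ are bits. The start tuple has control $(0,1,0)$ and all $x_i=0$.

The steps with $\tau<dm$ inspect the selected vectors coordinate by coordinate, one entry per step, and increase $\tau$. The bit $\alpha$ records whether all entries seen in the current coordinate are 1. The bit $\beta$ records whether some finished coordinate had only 1s. Such a step reads one $x_i$ and copies the others by variables, so it needs $O(N)$ transitions.

Tuples with $\tau=dm$ and $\beta=0$ are final. If $\tau=dm$ and $\beta=1$, then one step resets the control and increments $(x_1,\dots,x_m)$ as a base-$N$ numeral, unless it is maximal. As for the binary clock, this needs $O(mN)$ transitions.

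Let $\lambda$ be $\tau$ plus $dm+1$ times the value of the numeral, reading malformed entries as 0. The system is orderly, has size $O(dN)$, and halts iff the input has a solution. Its frame needs $m+2=a^l$ leaves, so it can be chosen $a$-ary of depth $l$. ◁

By the first assertion, for none of these queries can iterative deepening be safely stopped at a depth computable from the instance. The exponent in the third assertion is optimal for this class up to an additive constant.

**Proposition 5.4.** *Over a fixed finite set of function symbols of arity at most $a$, the query of Example 1.1 has an $l$-evaluator running in time $O(n^{a^l+1})$.*

*Proof.* Up to variants there are $O(n^{a^l})$ terms of depth at most $l$, since they have boundedly many shapes and at most $a^l$ leaves. Explore them from $c$. For each term $t$ reached and each fresh variant $r(t_1,t_2)$ of an atom of $I$, unify $t$ with $t_1$. Keep the resulting instance of $t_2$ if its depth is at most $l$. This costs $O(n)$ per term. Accept if $c'$ or a variable is reached.

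The procedure is sound. By induction on path length, every element reachable from $c$ in $\mathrm{gr}_l(I)$ is an instance of a term reached. ◁

## 6 An Unbounded Query That Is Decidable

The bounds of Section 4 hold for all unbounded queries, so one might expect the same of undecidability. This fails as soon as binary intensional predicates are allowed. The query below diagonalizes against all instances: any instance that describes a sufficiently long walk satisfies it. The device of simulating a counter machine on a database, while accepting all malformed databases, follows Gaifman et al. [8].

**Theorem 6.1.** *There is an unbounded range-restricted Datalog query $(P,q)$, with predicates of arity at most 2, for which $P\cup I\models q$ is decidable on all instances.*

*Proof.* We use binary extensional predicates $e_0,e_1$, a unary extensional predicate $\mathit{end}$ and one constant $s$. A *walk* of length $h$ is a sequence of facts
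$$e_{b_1}(s,v_1),\ e_{b_2}(v_1,v_2),\ \dots,\ e_{b_h}(v_{h-1},v_h).$$
Its labels are $b_1,\dots,b_h$ and its endpoint is $v_h$, or $s$ if $h=0$. Whether a given finite database maps to $\mathrm{gr}(I)$ is decidable by unification. In particular, we can decide whether $\mathrm{gr}(I)$ has a walk with given labels.

Fix an effective enumeration $I_0,I_1,\dots$ of all instances. Let $u(i)$ be the least last label of a walk of length $2^i$ in $\mathrm{gr}(I_i)$, or 0 if there is no such walk. The function $u$ is computable.

There is a nondeterministic two-counter machine $\mathcal M$, started in state 0 with empty counters, whose reachable configurations in the states $\mathit{out}_0,\mathit{out}_1$ are exactly
$$(\mathit{out}_{u(i)},\,2^i,\,0),\qquad i\ge0.\tag{3}$$
Indeed, a register machine can guess $i$ in its first register, compute $u(i)$ and clear its other registers. Minsky's simulation [14] represents registers $i_1,i_2,\dots$ by the counter values $(2^{i_1}3^{i_2}\cdots,0)$.

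Let $H(i)$ be the largest counter value in the first computation reaching (3) that a breadth-first search finds. Then $H$ is computable and $H(i)\ge2^i$.

The program $P$ has the following clauses, for $b,b'\in\{0,1\}$:
$$\begin{aligned}
&\mathit{same}(s,s)\leftarrow\\
&\mathit{same}(x',y')\leftarrow \mathit{same}(x,y),\,e_b(x,x'),\,e_{b'}(y,y')\\
&\mathit{next}(x,y')\leftarrow \mathit{same}(x,y),\,e_b(y,y')\\
&\mathit{less}(x,y)\leftarrow \mathit{next}(x,y)\\
&\mathit{less}(x,y')\leftarrow \mathit{less}(x,y),\,e_b(y,y')\\
&\mathit{conf}_0(s,s)\leftarrow\\[1ex]
&q\leftarrow \mathit{less}(x,x)\\
&q\leftarrow \mathit{same}(x,x),\,\mathit{end}(x)\\
&q\leftarrow \mathit{conf}_{\mathit{out}_b}(y,s),\,\mathit{same}(x,x),\,e_b(x,y).
\end{aligned}$$
For each instruction of $\mathcal M$ from state $j$ to state $j'$ that increments, decrements or tests the first counter for zero, we add respectively
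$$\begin{aligned}
&\mathit{conf}_{j'}(x',y)\leftarrow \mathit{conf}_j(x,y),\,\mathit{next}(x,x')\\
&\mathit{conf}_{j'}(x',y)\leftarrow \mathit{conf}_j(x,y),\,\mathit{next}(x',x)\\
&\mathit{conf}_{j'}(s,y)\leftarrow \mathit{conf}_j(s,y).
\end{aligned}$$
The second counter is treated symmetrically.

The predicates $\mathit{same}$, $\mathit{next}$ and $\mathit{less}$ hold exactly for the endpoints of two walks of which the second is, respectively, equally long, longer by one, or longer.

Call a database *graded* if walks with the same endpoint have the same length, and call this length the *level* of the endpoint. The first clause for $q$ applies iff the database is not graded. The second applies iff some walk ends in $\mathit{end}$. Induction on computations and on derivations gives two further properties:

- **(A)** Let $v_0=s,v_1,\dots,v_h$ be endpoints of arbitrary walks of lengths $0,1,\dots,h$. If $\mathcal M$ reaches $(j,\alpha,\beta)$ with counters never exceeding $h$, then $\mathit{conf}_j(v_\alpha,v_\beta)$ is derivable.
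- **(B)** In a graded database, if $\mathit{conf}_j(x,y)$ is derivable, then $x$ and $y$ have levels $\alpha$ and $\beta$ such that $\mathcal M$ reaches $(j,\alpha,\beta)$. It does so using only counter values that are lengths of walks.

*The query is unbounded.* For any $h\ge1$, take a simple path of length $h$ from $s$ whose $2^i$-th label is $1-u(i)$ whenever $2^i\le h$. Put its endpoint into $\mathit{end}$. This database is a support.

A proper subset is graded and has no walk ending in $\mathit{end}$. By (B) and (3), the third clause for $q$ would require the label $u(i)$ at some position $2^i$, so it does not apply either. Hence the support is minimal.

*The query is decidable.* Given $I$, find $i$ with $I=I_i$, and test whether $\mathrm{gr}(I)$ has a walk of length $H(i)$.

Suppose it has. Then it has walks of all smaller lengths. By the definition of $u$, some walk of length $2^i$ ends with a fact $e_{u(i)}(x,y)$. Apply (A) with $h=H(i)$ and $v_{2^i}=y$. This gives $\mathit{conf}_{\mathit{out}_{u(i)}}(y,s)$, so $P\cup I\models q$.

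Suppose it has not. Compute the maximum length $h$ of a walk. Finitely many unification tests decide whether $\mathrm{gr}(I)$ is graded and whether some walk ends in $\mathit{end}$. This settles the first two clauses for $q$.

If neither applies, then by (A) and (B) the third applies iff, for some $b$ and $\alpha$:

- $\mathcal M$ reaches $(\mathit{out}_b,\alpha,0)$ with counters at most $h$, and
- some walk of length $\alpha$ has last label $b$.

This is again a finite check. ◁

## 7 Conclusions

We have shown that the limits of evaluation under a term-depth bound apply to each unbounded Datalog query separately. For each of them, the polynomial bound of [15] requires bounded arities, and its degree must grow exponentially with $l$ once a binary function symbol is available. For QSQN this is unconditional and independent of the control strategy. Under ETH it holds for every method, so tail recursion elimination and program rewriting cannot remove it. For monadic and chain queries, the term-depth bound can be dropped exactly when the recursion can be eliminated. Theorem 6.1 shows that this equivalence fails for binary programs.

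Both features of our setting are needed. A ground instance is an ordinary database, on which every Datalog query takes polynomial time. A program with function symbols can be recursive and still easy, as the clauses $q\leftarrow p(c)$, $p(x)\leftarrow p(f(x))$ and $p(x)\leftarrow r(x)$ show.

We leave open whether the assumption of Corollary 4.4 can be weakened to $\mathrm P\ne\mathrm{NP}$. Our proof does not give this, because Lemma 3.2 provides no polynomial bound on the size of a critical pair.
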